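\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf The Price of Entry Removal in the Construction of Sparse Probabilistic Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A sparse Probabilistic Boolean Network (PBN) is constructed by writing a transition probability matrix as a convex combination of few Boolean Network matrices. The Greedy Entry Removal (GER) algorithm of Fok, Wong and Ching, like its two predecessors, turns at least one entry into zero at every step. We prove that no algorithm with this property has a constant approximation ratio, even with unlimited running time. We construct $n$-node instances on which every such algorithm attains the upper bound of Fok, Wong and Ching exactly, while the sparsest decomposition is shorter by a factor of at least $(1/4-o(1))n/\log_2 n$. Conversely, if each column has at most $d$ positive entries, then some sequence of entry removals is within a factor $O(d^2n)$ of the optimum. For fixed $d\ge2$, the price of entry removal is therefore $n^{1+o(1)}$. GER itself can be exponentially worse. Our lower bound also holds for all Birkhoff-type heuristics for doubly stochastic matrices.
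\end{abstract}

\section{Introduction}

\subsection{Probabilistic Boolean Networks}

A Boolean Network (BN) \cite{Kauffman} with $n$ nodes is a deterministic update rule on $N\coloneqq2^n$ global states. It is encoded by its \textit{BN matrix}, an $N\times N$ zero-one matrix with exactly one $1$ in each column. A Probabilistic Boolean Network (PBN) \cite{Shmulevich} draws its update rule at random at each time. Its transition matrix is thus a convex combination of BN matrices.

\subsection{Problem Formulation}

A \textit{transition probability matrix} (TPM) is a non-negative $N\times N$ matrix $P$ whose columns sum to $1$. A \textit{decomposition} of $P$ of length $L$ is an ordered expression
\[
P=\sum_{t=1}^{L}y_tA_t
\]
with positive weights $y_t$ and BN matrices $A_t$. Let $K(P)$ be the least possible length. We allow repeated BN matrices, since merging them only shortens a decomposition.

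The \textit{residues} of a decomposition are the matrices $R_t\coloneqq P-\sum_{s<t}y_sA_s$. Step $t$ \textit{removes} the position $(i,j)$ if $R_t(i,j)>0=R_{t+1}(i,j)$, and it is \textit{idle} if it removes no position. An \textit{entry removal decomposition} is one without idle steps. Let $E(P)$ be the least length of such a decomposition.

Write $\mathcal N^+(P)$ for the number of positive entries of $P$. The last step always removes $N$ positions, so the length $L$ of any entry removal decomposition satisfies
\begin{equation}\label{eq:basic}
K(P)\le E(P)\le L\le U(P)\coloneqq\mathcal N^+(P)-N+1 .
\end{equation}
The number $E(P)$ is the best that an entry removal algorithm can achieve, whatever score function, look-ahead or backtracking it uses. For $2\le d\le N$, we define the \textit{price of entry removal} $\gamma(n,d)$ to be the maximum of $E(P)/K(P)$ over all $N\times N$ TPMs with at most $d$ positive entries in each column. Our problem is to determine $\gamma(n,d)$.

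\subsection{Previous Work}

Fok, Wong and Ching \cite{FWC} introduced the Greedy Entry Removal algorithm (GER) and analyzed two earlier Simple Entry Removal algorithms, SER~1 and SER~2. All three output entry removal decompositions, and the bound $L\le U(P)$ for them is \cite[Theorems 2.3 and 3.4]{FWC}. The same paper proves that GER is optimal on 17 of its 18 test matrices, so $E(P)=K(P)$ for each of those 17.

For doubly stochastic matrices, entry removal is Birkhoff's procedure. Dufoss\'e, Kaya, Panagiotas and U\c{c}ar \cite{DKPU}, supporting a claim of Brualdi \cite{Brualdi}, showed that the whole family of Birkhoff-type heuristics can miss the optimum. This is the closest earlier result. Large gaps are known for individual greedy rules, for example in flow decomposition \cite{Caceres}. We know of no earlier unbounded gap for the whole family, for either TPMs or doubly stochastic matrices.

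Our lower bound uses \textit{integrally independent} vectors, none of which is an integer combination of the others. Such families were studied in \cite{AADO,DL}, from which we take the idea of attaching a prime to each vector. The extremal family in \cite{DL} has products of many primes as its entries, whereas we need entries in $\{0,\pm1\}$. A related logarithmic gap, between spanning a set by signed sums of its own elements and of arbitrary elements, appears in \cite{LY,CH}. Those results concern coefficients in $\{0,\pm1\}$, while entry removal can produce exponentially large coefficients.

\subsection{Our Contributions}

We prove three results.

Firstly, for all large $n$ and all $2\le d\le N$, we construct a rational TPM with $d$ positive entries in each column such that
\[
E(P)=U(P)\qquad\text{and}\qquad K(P)\le(4+o(1))\frac{\log_2 n}{n}\,U(P)
\]
(Theorem \ref{thm:main}). Hence no refinement of GER within the entry removal framework has a constant approximation ratio. Allowing a few idle steps does not help (Theorem \ref{thm:tradeoff}).

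Secondly, we show that $\gamma(n,d)\le66d^2n$ (Theorem \ref{thm:upper}). For fixed $d$, our lower bound is thus within a factor $O(\log n)$ of the truth.

Thirdly, we give a TPM with $E(P)\le n+2$ on which GER outputs $2^{n-1}+1$ BN matrices for every score parameter (Theorem \ref{thm:GER}).

\subsection{Organization}

Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:upper} the upper bound. Section \ref{sec:GER} treats GER and SER~1. Section \ref{sec:conclusion} lists the questions that remain open.

\subsection{Some Notations and Terminologies}

We write $[x]\coloneqq\{1,\ldots,x\}$, and logarithms are to base $2$. The entry of a matrix $C$ at the position $\omega=(i,j)$ is $C(\omega)$ or $C(i,j)$. The Kronecker product is denoted by $\otimes$, and $I$ is an identity matrix of the appropriate order. A \textit{removal step} replaces a non-negative matrix $R$ by a non-negative matrix $R-yA$ with fewer positive entries, where $y>0$ and $A$ is a BN matrix.

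\section{A Lower Bound Theorem for All Entry Removal Algorithms}\label{sec:lower}

If step $t$ of a decomposition removes the position $\omega$, then
\begin{equation}\label{eq:triangular}
y_t=P(\omega)-\sum_{s<t}A_s(\omega)y_s .
\end{equation}
No division occurs here. Consequently, the entries that determine the weights must generate all the other entries over the integers. We shall build matrices in which the entries are subset sums of few numbers, yet no small set of entries generates the rest.

\subsection{Numerical Demonstration with Three Nodes}

Let $x_1,\ldots,x_7$ be positive, linearly independent over $\mathbb Q$, and of sum $1$. Put
\[
(a_1,\ldots,a_7)\coloneqq(x_1+x_2,\ x_1+x_3,\ x_2+x_3,\ x_1+x_4,\ x_1+x_5,\ x_1+x_6,\ x_4+x_5+x_6).
\]
Let $P$ be the $8\times8$ TPM whose $j$-th column is $(a_j,1-a_j,0,\ldots,0)^\top$ for $j\in[7]$ and whose last column is $(1,0,\ldots,0)^\top$. The weights $x_1,\ldots,x_7$ show that $K(P)\le7$.

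Suppose that $P$ had an entry removal decomposition of length $L\le7$. Choose one removed position for each step $t<L$. Some column $j\in[7]$ contains none of them. By \eqref{eq:triangular} and $\sum_ty_t=1$, every weight is an integer combination of $1$ and the $a_k$ with $k\ne j$. Hence so is $a_j$.

On the other hand, suppose that $c_0+\sum_kc_ka_k=0$ with integer coefficients. Comparing the coefficients of $x_1,\ldots,x_7$ shows that $c_0=0$ and that $(c_1,\ldots,c_7)$ is an integer multiple of
\[
(3,3,-3,-2,-2,-2,2).
\]
No coefficient can equal $\pm1$, which is a contradiction. Therefore $E(P)=8>K(P)$.

\subsection{Integrally Independent Vectors with Small Entries}

The demonstration uses the primes $2$ and $3$ on almost disjoint sets of coordinates. For an unbounded gap, many primes must share the same coordinates. We arrange this with Paley's conference matrices \cite{Paley}.

\begin{lemma}\label{lem:paley}
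Let $p$ be an odd prime and $h\coloneqq(p+1)/2$. There are matrices $C_p\in\{0,\pm1\}^{2h\times2h}$, $D_p\in\{0,1\}^{h\times2h}$ and $W_p\in\mathbb Z^{2h\times h}$ such that
\[
C_pC_p^\top=pI,\qquad C_pW_p\equiv0\pmod p,\qquad D_pW_p\equiv I\pmod p .
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the quadratic character of $\mathbb F_p$, with $\chi(0)=0$. Index the rows and columns by $\mathbb F_p\cup\{\infty\}$. Put $C_p(\infty,\infty)=0$, and for $a,b\in\mathbb F_p$ put $C_p(a,\infty)=C_p(\infty,b)=1$ and $C_p(a,b)=\chi(a-b)$.

Each row has $p$ non-zero entries. Row $\infty$ is orthogonal to the others because $\sum_b\chi(b)=0$. For $a\ne a'$, the ratio $(a-b)/(a'-b)$ takes each value other than $1$ exactly once as $b$ ranges over $\mathbb F_p\setminus\{a'\}$. Hence $\sum_b\chi(a-b)\chi(a'-b)=-1$, and rows $a$ and $a'$ are orthogonal. This proves $C_pC_p^\top=pI$.

Over $\mathbb F_p$, the columns of $C_p^\top$ lie in the kernel of $C_p$. So the rank of $C_p$ is at most its nullity, and the nullity is at least $h$. Let the columns of $W$ be $h$ independent vectors of the kernel. Let $D_p$ be the zero-one matrix that selects $h$ independent rows of $W$, and let $W_p$ be an integer lift of $W(D_pW)^{-1}$.
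\end{proof}

Let $p_1<\cdots<p_g$ be the first $g$ odd primes, and put $m_g\coloneqq\prod_{i=1}^g(p_i+1)$.

\begin{lemma}\label{lem:F}
For every $g\ge1$, there are an integer $m\le2N/g+m_g$, a matrix $F\in\{0,\pm1\}^{N\times m}$ and a labeling $\pi:[N]\to\{p_1,\ldots,p_g\}$ with the following property. If $\vec c\in\mathbb Z^N$ and $\vec c^{\,\top}F=0$, then $\pi(j)$ divides $c_j$ for all $j\in[N]$.
\end{lemma}

\begin{proof}
For $i\in[g]$, define the $(m_g/2)\times m_g$ matrix
\[
F_i\coloneqq C_{p_1}\otimes\cdots\otimes C_{p_{i-1}}\otimes D_{p_i}\otimes C_{p_{i+1}}\otimes\cdots\otimes C_{p_g},
\]
and give its rows the label $p_i$. Its entries lie in $\{0,\pm1\}$.

Suppose that $\sum_k\vec c_k^{\,\top}F_k=0$ for integer vectors $\vec c_1,\ldots,\vec c_g$. Fix $i$, multiply on the right by $I\otimes\cdots\otimes W_{p_i}\otimes\cdots\otimes I$, and reduce modulo $p_i$. Each term with $k\ne i$ contains the factor $C_{p_i}W_{p_i}$ and vanishes. What remains is
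\[
\vec c_i^{\,\top}\left(C_{p_1}\otimes\cdots\otimes C_{p_{i-1}}\otimes I\otimes C_{p_{i+1}}\otimes\cdots\otimes C_{p_g}\right)\equiv0\pmod{p_i}.
\]
For $k\ne i$, the matrix $C_{p_k}$ is invertible modulo $p_i$, since $C_{p_k}C_{p_k}^\top=p_kI$. Hence $\vec c_i\equiv0\pmod{p_i}$.

Stacking $F_1,\ldots,F_g$ therefore gives a $(gm_g/2)\times m_g$ matrix with the divisibility property. This property is preserved by forming block diagonal matrices and by deleting rows. Take $\lceil2N/(gm_g)\rceil$ diagonal copies and keep $N$ rows.
\end{proof}

\subsection{Construction of the Transition Probability Matrix}\label{sec:construction}

Fix $g\ge1$ and $2\le d\le N$, and take $m,F,\pi$ from Lemma \ref{lem:F}. Put $T\coloneqq N(d-1)$ and $\beta\coloneqq2^{T^2}$. For $i\in[d-1]$, $k\in[m]$ and $j\in[N]$, let
\[
\theta_{ik}\coloneqq\beta^{-(i-1)m-k},\qquad
s_i\coloneqq\sum_{k=1}^m\theta_{ik},\qquad
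\varepsilon_{ij}\coloneqq\sum_{k=1}^mF(j,k)\theta_{ik}.
\]
The $\theta_{ik}$ are distinct negative powers of $\beta$, so $s\coloneqq\sum_is_i<1$. Define
\begin{equation}\label{eq:P}
P(i,j)\coloneqq
\begin{cases}
(1+\varepsilon_{ij})/d&\text{if }i<d,\\
(1-\varepsilon_{1j}-\cdots-\varepsilon_{d-1,j})/d&\text{if }i=d,\\
0&\text{if }i>d.
\end{cases}
\end{equation}
Since $|\varepsilon_{ij}|\le s_i$, this is a rational TPM whose positive positions are exactly those of $[d]\times[N]$. In particular, $U(P)=T+1$.

\begin{lemma}\label{lem:short}
The matrix \eqref{eq:P} satisfies $K(P)\le(d-1)(2m+2)$.
\end{lemma}

\begin{proof}
A decomposition is specified by listing its weights and, in each column, assigning every weight to a row. In all columns, assign a weight $(1-s_i)/d$ to row $i$ for each $i<d$, and a weight $(1-s)/d$ to row $d$. For each pair $(i,k)$, take two further weights equal to $\theta_{ik}/d$. In column $j$, assign $1+F(j,k)$ of these two weights to row $i$, and the remaining $1-F(j,k)$ to row $d$. The total assigned to each position is then given by \eqref{eq:P}. The number of weights is $d+2m(d-1)\le(d-1)(2m+2)$.
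\end{proof}

Next, we show that the entries of $P$ inherit the divisibility property of $F$.

\begin{lemma}\label{lem:relation}
Let $c_{ij}$, $(i,j)\in[d]\times[N]$, be integers with $\sum|c_{ij}|<\beta$ and $\sum c_{ij}P(i,j)=0$. Suppose that for each $j$, at least one of $c_{1j},\ldots,c_{dj}$ is zero. Then $\pi(j)$ divides $c_{ij}$ for all $i$ and $j$.
\end{lemma}

\begin{proof}
Multiplying the relation by $d$ gives
\[
\sum_{i,j}c_{ij}+\sum_{i<d}\sum_{k=1}^mh_{ik}\theta_{ik}=0,
\qquad\text{where }h_{ik}\coloneqq\sum_{j=1}^N(c_{ij}-c_{dj})F(j,k).
\]
Each $h_{ik}$ is an integer with $|h_{ik}|<\beta$. Suppose that some $h_{ik}$ is non-zero, and choose the one for which $\theta_{ik}$ is smallest. After division by this $\theta_{ik}$, all other terms are integer multiples of $\beta$. So $\beta$ divides $h_{ik}$, which is impossible.

Thus every $h_{ik}$ is zero. For each $i<d$, Lemma \ref{lem:F} now gives $c_{ij}\equiv c_{dj}\pmod{\pi(j)}$ for all $j$. The coefficients in column $j$ are therefore congruent to one another, and one of them is zero.
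\end{proof}

\subsection{The Lower Bound Theorem}

We prove a statement about all decompositions of $P$, in which each idle step saves at most $g-1$ terms.

\begin{theorem}\label{thm:tradeoff}
If a decomposition of the matrix \eqref{eq:P} has length $L$ and exactly $u$ idle steps, then
\[
L\ge U(P)-(g-1)u .
\]
\end{theorem}

\begin{proof}
Assume for a contradiction that $L\le T-(g-1)u$. The last step is not idle, so $u+1\le L\le T$. Let $\Omega$ be the set of positions in $[d]\times[N]$ at which $A_L$ is zero. It omits exactly one position from each column, so $|\Omega|=T$.

For each non-idle step $t<L$, choose one position that it removes. These positions are distinct, and they lie in $\Omega$ because $R_{t+1}\ge y_LA_L$. They form a set $J$ of size $L-1-u$, and
\[
|\Omega\setminus J|=T-L+1+u\ge gu+1 .
\]
Hence there are distinct positions $\omega_0,\ldots,\omega_u\in\Omega\setminus J$ whose columns all have the same label $p$.

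By a \textit{representation} of a number, we mean an expression of it as an integer combination of the entries $P(\omega)$, $\omega\in J$, and the $u$ weights of the idle steps. Its \textit{size} is the sum of the absolute values of its coefficients. For $t<L$, the weight $y_t$ has a representation of size at most $2^{t-1}$. This is trivial if step $t$ is idle. Otherwise it follows from \eqref{eq:triangular} by induction, since $1+\sum_{s<t}2^{s-1}=2^{t-1}$. Consequently, each
\[
P(\omega_l)=\sum_{t<L}A_t(\omega_l)y_t
\]
has a representation of size at most $2^{L-1}-1$. Fix one, and let $\vec b_l\in\mathbb Z^u$ list its coefficients on the idle weights.

The $u+1$ vectors $\vec b_l$ are linearly dependent. By Cramer's rule, there is a non-trivial relation $\sum_le_l\vec b_l=0$ in which each non-zero $e_l$ is, up to sign, a minor of the matrix with rows $\vec b_l$. (The minor of order zero is $1$.) A determinant is bounded by the product of the $\ell_1$-norms of its rows, so $|e_l|\le2^{(L-1)u}$. After dividing by a common factor, we may assume that $\gcd(e_0,\ldots,e_u)=1$.

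Multiply the representation of $P(\omega_l)$ by $e_l$ and sum over $l$. The idle weights cancel, and we obtain an integer relation
\[
\sum_{l=0}^ue_lP(\omega_l)+\sum_{\omega\in J}c_\omega P(\omega)=0 .
\]
The absolute values of its coefficients sum to at most
\[
(u+1)\,2^{(L-1)u}\,2^{L-1}\le L\,2^{(L-1)L}<2^{L^2}\le\beta .
\]
Only positions in $\Omega$ occur in it, so Lemma \ref{lem:relation} applies. It shows that $p$ divides every $e_l$, contrary to $\gcd(e_0,\ldots,e_u)=1$.
\end{proof}

Our main result follows by choosing $g$.

\begin{theorem}\label{thm:main}
For all $n\ge8$ and $2\le d\le2^n$, there is a rational $2^n\times2^n$ TPM $P$, with exactly $d$ positive entries in each column, such that every entry removal decomposition of $P$ has length exactly $U(P)=\mathcal N^+(P)-2^n+1$, while
\[
K(P)\le(4+o(1))\frac{\log n}{n}\,U(P).
\]
Here $o(1)$ tends to zero as $n\to\infty$, uniformly in $d$. The bit length of $P$ is polynomial in $2^n$.
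\end{theorem}

\begin{proof}
Let $g$ be the largest integer with $m_g\le N/n^2$. It exists because $m_1=4$ and $n\ge8$. By the prime number theorem, $\log m_g=(1+o(1))g\log g$. Since $\log m_g\le n-2\log n<\log m_{g+1}$, we get $g=(1+o(1))n/\log n$.

Let $P$ be the matrix \eqref{eq:P}. The first claim follows from \eqref{eq:basic} and Theorem \ref{thm:tradeoff} with $u=0$. By Lemmas \ref{lem:F} and \ref{lem:short},
\[
K(P)\le(d-1)\left(\frac{4N}{g}+\frac{2N}{n^2}+2\right)=(4+o(1))\frac{\log n}{n}\,T .
\]
Finally, the common denominator $d\beta^{m(d-1)}$ has $O(mdT^2)$ bits.
\end{proof}

We remark that Lemma \ref{lem:F} is asymptotically optimal. Dubey and Liu \cite[Proposition 3 and Corollary 8]{DL} proved that if $h$ vectors in $\{0,\pm1\}^m$ are integrally independent, then the product of the first $\lfloor h/m\rfloor-1$ odd primes is at most $\sqrt m$. This gives $h\le(1/2+o(1))\,m\log m/\log\log m$. With $g$ as above, the rows of $F$ attain this bound, including the constant $1/2$.

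The theorem carries over to the setting of \cite{Brualdi,DKPU}. There, a \textit{Birkhoff-type heuristic} repeatedly subtracts a positive multiple of a permutation matrix, keeping the residue non-negative and turning at least one entry into zero.

\begin{corollary}
For $q=2^{n+1}$ with $n\ge8$, there is a $q\times q$ doubly stochastic matrix on which every Birkhoff-type heuristic uses exactly $q/2+1$ permutation matrices, although $(2+o(1))\,q\log\log q/\log q$ permutation matrices suffice.
\end{corollary}

\begin{proof}
Take $P$ from Theorem \ref{thm:main} with $d=2$, and let $X$ be block diagonal with blocks
\[
\begin{pmatrix}P(1,j)&P(2,j)\\P(2,j)&P(1,j)\end{pmatrix},\qquad j\in[N].
\]
A permutation matrix supported in $X$ chooses the identity or the transposition in each block. This corresponds to choosing row $1$ or row $2$ in each column of $P$. The resulting bijection between decompositions of $X$ and of $P$ preserves lengths and idle steps.
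\end{proof}

\section{An Upper Bound Theorem for Optimal Entry Removal}\label{sec:upper}

In this section, $P$ is an arbitrary TPM, $K\coloneqq K(P)$, and $x_1,\ldots,x_K$ are the weights of a sparsest decomposition. For $H\ge1$, put
\[
G(H)\coloneqq\left\{\sum_{k=1}^Kc_kx_k:\ c_k\in\mathbb Z,\ |c_k|\le H\right\}.
\]
The entries of $P$ lie in $G(1)$. Moreover,
\begin{equation}\label{eq:G}
|G(H)|\le(3H)^K,\qquad G(H)\pm G(H')\subseteq G(H+H').
\end{equation}
We shall clear one entry from every column using few steps, and then repeat. The number of steps is bounded by counting subset sums inside $G(H)$, in the spirit of Eisenbrand and Shmonin \cite{ES} and of the covering lemmas of additive combinatorics \cite{TV}.

\subsection{Chains and Cuts}

Let $(v_j)$ be a family of at most $N$ non-negative numbers. A \textit{chain} for it consists of positive weights $y_1,\ldots,y_q$, where $q\ge0$, and sets $S_j\subseteq[q]$ such that:
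\begin{enumerate}
\item every \textit{remainder} $v_j-\sum_{t\in S_j}y_t$ is non-negative;
\item every $t\in[q]$ has a \textit{witness}, that is, an index $j$ with remainder zero and $\max S_j=t$.
\end{enumerate}
The chain is \textit{complete} if all remainders are zero. Different $t$ have different witnesses, so $q\le N$. Also, each weight is at most $\max_jv_j$. A chain followed by a chain for its remainders is again a chain.

\begin{lemma}\label{lem:realize}
Let $R$ be a non-negative $N\times N$ matrix, and let $i_j\ne k_j$ be two rows for each column $j$. Suppose that a chain for $(R(i_j,j))_{j\in[N]}$ has weights $y_1,\ldots,y_q$ with $\sum_ty_t\le\min_jR(k_j,j)$. Then there are $q$ removal steps which replace each $R(i_j,j)$ by its remainder, subtract $\sum_{t\notin S_j}y_t$ from $R(k_j,j)$, and change nothing else.
\end{lemma}

\begin{proof}
In column $j$, let $A_t$ select row $i_j$ if $t\in S_j$, and row $k_j$ otherwise. Subtract $y_1A_1,\ldots,y_qA_q$ in order. By the hypotheses, no entry becomes negative. If $j$ is a witness of $t$, then step $t$ removes $(i_j,j)$.
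\end{proof}

A \textit{cut at level} $\tau>0$ takes the smallest $v_j$ exceeding $\tau$ and subtracts it from every $v_j$ exceeding $\tau$. If no value exceeds $\tau$, it does nothing. A cut is a chain with at most one weight, and it has two immediate properties. If all values lie in $G(H)$, then the weight and the remainders lie in $G(2H)$. If all values are at most $2\tau$, then the weight is at most $2\tau$ and the remainders are at most $\tau$.

\subsection{Existence of Short Complete Chains}

Let $v_1,\ldots,v_N\in G(H)$ be non-negative. Their \textit{blocks} are the non-empty sets among
\[
J_\ell\coloneqq\{j:N^\ell<v_j\le N^{\ell+1}\},\qquad\ell\in\mathbb Z .
\]

\begin{lemma}\label{lem:blocks}
The number $b$ of blocks satisfies $nb\le2K\log(3N^2H)$.
\end{lemma}

\begin{proof}
Choose one value from each of the first, third, fifth, \ldots\ blocks. This gives $u_1<\cdots<u_a$ with $a=\lceil b/2\rceil\le N$ and $u_{i+1}>Nu_i$. It follows that $(N-1)(u_1+\cdots+u_{i-1})<u_i$ for each $i$. Hence the $N^a$ sums $\sum_ic_iu_i$ with $c_i\in\{0,\ldots,N-1\}$ are distinct. They lie in $G(N^2H)$, so $N^a\le(3N^2H)^K$ by \eqref{eq:G}.
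\end{proof}

\begin{lemma}\label{lem:chain}
There is a complete chain for $v_1,\ldots,v_N$ with at most $12K\log(6N^3H)$ weights, all of which lie in $G(4N^3H)$.
\end{lemma}

\begin{proof}
We append weights to a single list. To \textit{close} an index $j$ is to fix a set $S_j$ with remainder zero, and the other indices are \textit{open}. Indices with $v_j=0$ are closed at the outset. Certain weights will be called \textit{fine}, and $\Sigma$ denotes the set of subset sums of the fine weights appended so far. Initially $\Sigma=\{0\}$.

We treat the blocks $J_\ell$ in increasing order of $\ell$, keeping $\Sigma$ from one block to the next. Each block goes through three stages.

\textit{Stage 1.} Cut the values of the block at level $N^\ell$. This subtracts their minimum $\mu>N^\ell$ from all of them. Then cut them at the levels $2^{-i}N^{\ell+1}$ for $i=1,\ldots,2n$. For $j\in J_\ell$, we obtain
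\begin{equation}\label{eq:split}
v_j=\mu+\lambda_j+\rho_j,\qquad0\le\rho_j\le N^{\ell-1},
\end{equation}
where $\lambda_j$ is a subset sum of the weights of the last $2n$ cuts. The weights of this stage and the $\rho_j$ lie in $G(2N^2H)$. Close every $j$ with $\rho_j=0$, using \eqref{eq:split}. These indices include witnesses for all weights of this stage.

\textit{Stage 2.} As long as some open $j\in J_\ell$ satisfies $|(\Sigma+\rho_j)\setminus\Sigma|>|\Sigma|/4$, append $\rho_j$ as a fine weight and close $j$ using \eqref{eq:split}. Then $j$ is a witness of the new weight, and $|\Sigma|$ grows by a factor greater than $5/4$.

\textit{Stage 3.} The set $\Sigma$ does not change in this stage. For every open $j\in J_\ell$, the set $\Sigma+\rho_j$ contains at least three quarters of $\Sigma$. Choose an open $k\in J_\ell$, if there is one. For every open $j\in J_\ell$, the sets $\Sigma+\rho_j$ and $\Sigma+\rho_k$ share at least $|\Sigma|/2$ elements. In other words,
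\begin{equation}\label{eq:shift}
\sigma+\rho_j-\rho_k\in\Sigma
\end{equation}
for at least half of the elements $\sigma\in\Sigma$. By averaging, a single $\sigma\in\Sigma$ satisfies \eqref{eq:shift} for at least half of the open $j\in J_\ell$. It also satisfies \eqref{eq:shift} for $j=k$.

There are at most $N$ fine weights, each at most $N^{\ell-1}$. Hence $\sigma\le N^\ell<\mu$, and $w\coloneqq\mu+\rho_k-\sigma$ is positive. Append $w$, and close every open $j\in J_\ell$ satisfying \eqref{eq:shift} by means of
\[
v_j=\lambda_j+(\sigma+\rho_j-\rho_k)+w .
\]
The three terms use disjoint sets of weights, namely weights of Stage 1, fine weights, and $w$. The index $k$ is a witness of $w$. Repeat this stage until all indices of the block are closed. Fewer than $2^n$ of them were open, so at most $n$ weights are appended.

The result is a complete chain. Throughout, $\Sigma\subseteq G(2N^3H)$. So each $w$ lies in $G(H+2N^2H+2N^3H)\subseteq G(4N^3H)$, as do the other weights. The total number $f$ of fine weights satisfies $(5/4)^f\le(6N^3H)^K$ by \eqref{eq:G}, whence $f\le4K\log(6N^3H)$. By Lemma \ref{lem:blocks}, the number of other weights is at most $(3n+1)b\le4nb\le8K\log(3N^2H)$. Adding the two bounds completes the proof.
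\end{proof}

\subsection{The Upper Bound Theorem}

To apply Lemma \ref{lem:realize}, each column needs an entry large enough to absorb the weights that it does not otherwise use. A few preliminary cuts ensure this.

\begin{lemma}\label{lem:round}
Let $2\le d\le N$. Let $R$ be a non-negative $N\times N$ matrix with entries in $G(H)$, with all column sums equal to $r>0$, and with at most $d$ positive entries in each column. Then at most $12K\log(N^{11}H)$ removal steps lead to a non-zero matrix with entries in $G(N^{11}H)$ and at most $d-1$ positive entries in each column.
\end{lemma}

\begin{proof}
Put $M\coloneqq r/d$. Sort the entries of column $j$ in non-increasing order. Let $k_j$ be the row of the first entry and $i_j$ the row of the $d$-th, and call the entry at $(i_j,j)$ the \textit{target}. Each target is at most $M$, and $R(k_j,j)\ge M$. Apart from its target, a column has at most $d-1$ positive entries.

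Firstly, cut the targets at level $M/4$ until none exceeds $M/4$. A target that takes part in the last cut takes part in all of them, so the weights sum to at most $M$. Each weight exceeds $M/4$, so there are at most three. Carry out these cuts by Lemma \ref{lem:realize}. In each column, the entries other than the target now sum to at least
\[
dM-M-\frac M4\ge(d-1)\frac{3M}{4}.
\]
We may therefore choose new rows $k_j\ne i_j$ whose entries are at least $3M/4$.

Secondly, cut the targets at the $n$ levels $M/8,M/16,\ldots,M/(4N)$. The weights sum to less than $M/2$, so Lemma \ref{lem:realize} applies again. Afterwards, the targets are at most $M/(4N)$, and the entries at $(k_j,j)$ exceed $M/4$. We have made at most $n+3$ steps, and each weight was an entry of the current matrix. Hence all entries lie in $G(8NH)$.

Thirdly, Lemma \ref{lem:chain} gives a complete chain for the targets with at most $12K\log(48N^4H)$ weights, all in $G(32N^4H)$. There are at most $N$ of these weights, each at most $M/(4N)$, so they sum to at most $M/4$. By Lemma \ref{lem:realize}, all targets become zero, while the entries at $(k_j,j)$ stay positive.

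The final entries lie in $G(8NH+32N^5H)\subseteq G(64N^5H)$. The number of steps is at most
\[
n+3+12K\log(48N^4H)\le12K\log(64N^5H).
\]
Since $64\le N^6$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Every $2^n\times2^n$ TPM $P$ with at most $d$ positive entries in each column satisfies $E(P)\le66d^2nK(P)$. Consequently, for $2\le d\le2^n$,
\[
\left(\frac14-o(1)\right)\frac{n}{\log n}\le\gamma(n,d)\le66d^2n .
\]
\end{theorem}

\begin{proof}
We may assume that $d\le N$. Apply Lemma \ref{lem:round} $d-1$ times. The $i$-th application has $H=N^{11(i-1)}$ and takes at most $132\,inK$ steps. What remains is a positive multiple of a BN matrix, which takes one more step. The total is at most $66d(d-1)nK+1\le66d^2nK$. The lower bound on $\gamma(n,d)$ is Theorem \ref{thm:main}.
\end{proof}

No column of $P$ has more than $K(P)$ positive entries, so $E(P)\le66nK(P)^3$ for every TPM. We remark that Theorem \ref{thm:upper} is an existence result. The set $\Sigma$ can be exponentially large, and we do not claim a polynomial-time algorithm.

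\section{A Lower Bound Theorem for GER and SER 1}\label{sec:GER}

We now show that GER is far from achieving the guarantee of Theorem \ref{thm:upper}. Let us recall its rules from \cite[Section 3]{FWC}. The \textit{frequency} of a value in a matrix is the number of columns containing it. Given a residue $R$ and a score parameter $z>1$, one iteration proceeds as follows.
\begin{enumerate}
\item Put $B\coloneqq\min_j\max_iR(i,j)$. Among the positive entries not exceeding $B$, those of greatest frequency are the \textit{candidates}.
\item For each candidate $v$, form a trial residue. In each column containing $v$, subtract $v$ from an entry equal to $v$. Then treat the other columns one at a time. In each, subtract $v$ from an entry $a>v$ for which $a-v$ has the greatest frequency in the columns already treated.
\item The score of a trial residue is the sum of $z^{\text{frequency of }c}$ over its distinct positive values $c$. Keep the trial residue of greatest score, breaking ties in favor of the largest $v$.
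\end{enumerate}
SER~1 takes a smallest positive entry and subtracts it from itself and from a largest entry of every other column. Scaling the input does not affect the choices of either algorithm.

\begin{theorem}\label{thm:GER}
For every $n\ge3$, there is a $2^n\times2^n$ TPM $P$ with at most two positive entries in each column and $E(P)\le n+2$, on which GER outputs $2^{n-1}+1$ BN matrices and SER~1 outputs $2^n$. This holds for every $z>1$ and however the remaining ties are broken.
\end{theorem}

\begin{proof}
Put $q\coloneqq N/2-1$. We describe the matrix $5N^2P$, which is supported in its first two rows. For each $a\in\{1,3,\ldots,2q-1\}$, it has two \textit{twin} columns $(a,5N^2-a)$. It also has one \textit{guard} column $(2N^2,3N^2)$ and one column $(5N^2,0)$. The first entry of a twin is called \textit{small}.

Consider the weights $1,2,4,\ldots,2^{n-1},\ 2N^2-N+1,\ 3N^2$, in this order. In a twin, assign to the first row the powers of two in the binary expansion of $a$. In the guard, assign to the first row all weights but the last. The weight $1$ removes an entry $1$. For $1\le t<n$, the weight $2^t$ removes an entry $2^t+1$, which exists because $2^{n-1}+1\le2q-1$. The last two weights remove the entries of the guard. Hence $E(P)\le n+2$.

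Whenever the weights subtracted so far total at most $N^2/2$, the positive entries fall into disjoint ranges. Small entries are below $N$. The two guard entries lie in $(N^2,2N^2]$ and $(2N^2,3N^2]$, and all other positive entries exceed $4N^2$. It follows that SER~1 removes the $2q$ small entries one at a time, using total weight $2q^2<N^2/2$. After that, only the guard has two positive entries, so exactly two steps remain. The length is $2q+2=N$.

We claim that the first $q$ weights of GER are $2q-1,2q-3,\ldots,1$, and that each of them removes the two small entries equal to it and changes no other small entry. Suppose that this has held so far and that the small entries $1,3,\ldots,2k-1$ remain, where $k\ge1$. Then $B$ is the larger guard entry. Small values have frequency $2$ and guard values have frequency $1$, so the candidates are $1,3,\ldots,2k-1$.

Fix a candidate $v$, and let $r'$ be the column sum of its trial residue. A twin with small entry $a\ne v$ becomes $(a',r'-a')$, where $a'\in\{a,a-v\}$ and $a'>0$. Since $a$ is odd and $a-v$ is even, $a'$ determines $a$. So the values that can arise in this column can arise in no other column except its twin. When the second of two twins is treated, repeating the choice made in the first gives frequency $1$, and the other choice, if available, gives frequency $0$. The twins therefore remain equal.

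Thus the trial residue has $2(k-1)$ values of frequency $2$, two guard values of frequency $1$, and the value $r'$ with frequency $N-2k+1$. Its score does not depend on $v$, so GER selects $v=2k-1$. No other small entry exceeds this value, and the claim follows. As before, exactly two further steps remain, and the length is $q+2=N/2+1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have measured how far the entry removal approach to sparse PBN construction can be improved. For TPMs with boundedly many positive entries in each column, the worst-case ratio of the best sequence of entry removals lies between $\Omega(n/\log n)$ and $O(n)$. The ratio of GER is $\Omega(2^n/n)$. An algorithm with a constant ratio must sometimes output a decomposition that has many idle steps in every ordering.

Three questions remain. Firstly, our bounds on $\gamma(n,2)$ differ by a factor of order $\log n$. Since Lemma \ref{lem:F} is asymptotically optimal, a better lower bound would need more than a larger matrix $F$. Secondly, we do not know whether $\gamma(n,d)$ is bounded by a polynomial in $n$ independently of $d$. Thirdly, Theorem \ref{thm:main} applies to SER~2 but Theorem \ref{thm:GER} does not, and we have not determined the worst-case ratio of that algorithm.

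\end{document}
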